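\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathop{\mathbf{E}}}
\renewcommand{\Pr}{\mathop{\mathbf{Pr}}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\row}{row}

\title{Tight Time-Space Lower Bounds for Parity Learning\\ with Reordered Passes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
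Raz proved that learning an $n$-bit parity in one pass takes $\Omega(n^2)$ bits of memory or $2^{\Omega(n)}$ samples [FOCS'16]. Lyu, Tal, Wu and Yang [FOCS'23] extended this to any constant number of passes, and Zhang recently found the optimal dependence on the number of passes. These multi-pass bounds require all passes to read the samples in the same order.

We remove this requirement. For every constant $q$, a learner that makes $q$ passes, \emph{each in an arbitrary order}, needs $\Omega(n^2)$ bits of memory or $2^{\Omega(n)}$ samples. The order of a pass may be random, or the learner may choose it from what it remembers of the earlier passes.

More generally, $q$ passes in at most $d$ different orders need $n^2/(2^{O(d)}q)$ bits or $2^{n/2^{O(d)}}$ samples. For constant $d$, this determines the memory up to a constant factor for every $q$. For $o(\log n)$ passes in arbitrary orders, it gives a memory bound of $n^{2-o(1)}$.
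\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Shamir \cite{Sha14} and Steinhardt, Valiant and Wager \cite{SVW16} asked how a limit on memory affects the number of samples needed for learning. The central example is parity learning. A secret $x\in\F_2^n$ is chosen uniformly, and the learner must find it from samples $(a_t,\ip{a_t}{x})$ with independent uniform $a_t\in\F_2^n$. Raz \cite{Raz16} proved that a learner who sees each sample once needs $\Omega(n^2)$ bits of memory or $2^{\Omega(n)}$ samples. His theorem has since been extended to many other concept classes \cite{KRT17,Raz17,MM18,BGY18,GRT18} and to quantum memory \cite{HMVW26}.

A second line of work lets the learner return to its samples. Garg, Raz and Tal \cite{GRT19} showed that two passes need $\Omega(n^{1.5})$ bits or $2^{\Omega(\sqrt n)}$ samples. Lyu, Tal, Wu and Yang \cite{LTWY23} showed that $q$ passes need $n^2/c_q$ bits or $2^{n/c_q}$ samples, where $c_q=O(100^{3^q})$. Zhang \cite{Zha26} then settled the dependence on $q$: with between $n+1$ and $2^{\lfloor n/1024\rfloor}$ samples, the memory needed is $\Theta(n+n^2/q)$.

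All three results assume that every pass presents the samples in the same order. Learning algorithms often violate this assumption, since it is common to reshuffle the data between epochs. The assumption also restricts the model substantially. Take an expander on $T$ vertices that is a union of three perfect matchings, and consider the sum of $\ip{a_t}{a_{t'}}$ over its edges $\{t,t'\}$. Three passes in three orders compute this sum with $n+1$ bits. With $q$ passes in a single order one needs $\Omega(Tn/q)$ bits, by the communication complexity of inner product. So reordered passes cannot in general be simulated in one order.

Lower bounds for oblivious branching programs, such as that of Alon and Maass \cite{AM88}, do handle several orders. They reduce to a communication problem in which each party holds a constant fraction of the input. This does not apply directly when $T\gg n$, because either party can then find $x$ alone. To our knowledge, the quadratic-memory versus exponential-samples tradeoff was not known even for two passes in unrelated orders.

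\subsection{Our Results}

We allow each pass to read the samples in any order. The order may depend on the learner's random coins and on its memory at the start of that pass.

\begin{theorem}[Informal; the case $d=q$ of Theorem~\ref{thm:main}]\label{thm:inf1}
For every constant $q$, learning an $n$-bit parity with $q$ passes in arbitrary orders takes $\Omega(n^2)$ bits of memory or $2^{\Omega(n)}$ samples. A learner below both bounds is correct with probability $2^{-\Omega(n)}$.
\end{theorem}

Our general bound separates the number of passes from the number of different orders among them.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]\label{thm:inf2}
Let $k=\lfloor n/65^d\rfloor\ge64$. A learner that makes $q$ passes in at most $d$ different orders, has at most $k^2/(4q)$ bits of memory, and receives fewer than $2^k$ samples is correct with probability at most $2^{-k/4}$. The same bound holds for the advantage in distinguishing parity labels from random labels.
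\end{theorem}

For $q=o(\log n)$ passes in arbitrary orders, this gives $n^{2-o(1)}$ bits or $2^{n^{1-o(1)}}$ samples. The same conclusion was obtained in \cite{LTWY23} for $o(\log\log n)$ passes in one order. The case $d=1$ gives Zhang's lower bound again, up to constants. The new cases are those with $d\ge2$.

\paragraph*{Tightness.}
Zhang \cite[Theorem~1]{Zha26} shows that, for $n\ge2^{16}$ and every $q$, $O(n+n^2/q)$ bits suffice to succeed with probability $2/3$ using $n+1$ samples and $q$ passes in one order. Naming the answer takes $n$ bits. So for every constant $d$, every $q$, and every sample size $n+1\le T<2^{\lfloor n/65^d\rfloor}$, the memory needed with $d$ orders is $\Theta(n+n^2/q)$.

\paragraph*{A bound on Fourier components.}
The main technical result is Theorem~\ref{thm:decay}. It concerns a product of $d$ read-once programs that read the rows of a matrix in different orders. It shows that the symmetrized rank-$r$ part of the Fourier expansion of such a product decays like $2^{-\Omega_d(nr)}$, for $r$ up to $\Omega_d(n)$.

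\paragraph*{Scope.}
The bounds of \cite{LTWY23} hold for all extractor matrices. Our proof uses linear structure and is specific to parities. It also needs the order of a pass to be fixed when that pass begins, so it does not cover adaptive random access within a pass.

\section{Technical Overview}

This section is informal, and the proofs do not rely on it. Think of $d$ as a constant.

\subsection{Recap: Passes in One Order}

Fix the memory state at the end of each pass. The event that these states occur is an intersection of $q$ events, each checked by a one-pass program. When the orders agree, these programs can be run in parallel, as in \cite{GRT19,LTWY23,Zha26}. The next sample is then independent of their joint state, so one-pass techniques apply.

When the orders differ, we get a product of $d$ one-pass programs. A sample that is new to one of them may already have been read by the others.

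\subsection{The Proof Framework: Grouping by Rank}

We study the homogeneous version of the problem: are the rows of a matrix $Z$ uniform, or are they all orthogonal to a hidden vector? A learner with $S$ bits is a sum of up to $2^{qS}$ products. A single product can have advantage about $2^{-n}$, by checking one candidate. So bounding each product and summing fails once $qS>n$.

We therefore hide several vectors, and group the Fourier coefficients by the rank of the matrix that indexes them. This gives components $\Gamma_1,\Gamma_2,\dots$, where $\Gamma_1$ is the advantage we want to bound. We prove that $\Gamma_r$ decays like $2^{-\Omega(nr)}$. For $r=\Omega(n)$, this bound survives the sum over $2^{qS}$ products. The acceptance probability is then close to a low-degree polynomial in the size of the hidden subspace. Since it is also bounded, interpolation shows that $\Gamma_1$ is small.

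Fourier coefficients have been grouped by rank in work on the communication complexity of matrix rank \cite{SW12,LSWW14,SS24}. Sherstov and Storozhenko \cite{SS24} also use polynomials evaluated on a geometric progression.

\subsection{New Ingredient: Eliminating an Order}

Write a product as $f=f'g$, where $g$ is one of its factors. We follow the computation of $g$ and keep a short list of the linear combinations of rows that its state can predict. All other combinations are discarded. A discarded row has nearly full min-entropy given the state. This construction adapts the affine simulation in Raz's original proof \cite{Raz16}; see also the forgetting step of \cite{HMVW26}.

We expand $\Gamma_r$ according to the steps at which a discarded row brings in a new hidden vector. We call these steps \emph{jumps}. To bound a term, we condition on the state at step $t$ and apply Cauchy--Schwarz. This removes the rest of the computation of $g$ and duplicates the first $t$ rows. What remains is a nonnegative \emph{potential} $N_t$, a function of the later rows. Removing a factor by duplicating variables is a familiar device \cite{BNS92,Vio09}. It helps here because the two copies of $f'$ read the later rows in the same $d-1$ orders. So the induction hypothesis applies to $N_t$.

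\subsection{New Ingredient: Nested Masks}

At a jump, Parseval's identity shows that the potential drops by a factor $2^{-\Omega(n)}$, on average over the new hidden vector. But this holds for \emph{fixed} later rows, and in reality the later rows determine that vector.

Suppose that the later rows are also orthogonal to a random subspace $V$ of dimension $\Omega(n)$, which we call a \emph{mask}. Then they determine the hidden vector only up to a shift in $V$, and we can apply Parseval's identity on $V$. By induction, the potential is close to a low-degree polynomial in the size of the mask. Hence its unmasked value is controlled by its masked values.

There may be $\Omega(n)$ jumps, and $\F_2^n$ has no room for a separate mask for each. We use nested masks inside one space. Nesting alone does not solve the problem, since a separate interpolation at each jump could cost $r$ dimensions each time. Lemma~\ref{lem:interp} interpolates in the sizes of all the masks together, and needs only configurations whose \emph{total} codimension is at most $r$. Its cost is $2^{O(r)}$, which the drop at a single jump pays for.

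\subsection{Organization of the Proofs}

Section~\ref{sec:prelim} defines the model and the rank components. Section~\ref{sec:setup} states the theorems and modifies the program $g$. Section~\ref{sec:expand} gives the expansion, Section~\ref{sec:potential} analyzes the potential, and Section~\ref{sec:mask} handles the masks. Section~\ref{sec:final} completes the proofs.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Write $\F=\F_2$ and $\mathbb N=\{0,1,2,\dots\}$. For vectors or matrices of the same shape, $\ip{\cdot}{\cdot}$ is the sum in $\F$ of the entrywise products. For a matrix $G$, $|G|$ is its number of rows, possibly zero, and $\row(G)$ is its row space. We write $(G;G')$ for $G$ stacked on $G'$. The rows of $Z$ are $z_1,\dots,z_T$, and those of $B$ are $b_1,\dots,b_T$.

A \emph{random injective} $n\times p$ matrix is uniform among those of rank $p$. The number of $e$-dimensional subspaces of $\F^p$ is $\binom pe_2\le2^{pe}$. For subspaces $K\subseteq K'$, let $[K':K]=2^{\dim K'-\dim K}$.

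\subsection{Computational Model}

\begin{definition}[Program with reordered passes]
A $q$-pass program with $S\ge1$ bits has input $(z_1,\dots,z_T)\in\Sigma^T$, state set $\{0,1\}^S$, and a fixed initial state. For each pass $j$ and state $v$, it has a permutation $\pi_{j,v}$ of $[T]$ and arbitrary maps $\delta_{j,v,t}\colon\{0,1\}^S\times\Sigma\to\{0,1\}^S$ for $t\in[T]$.

If pass $j$ begins in state $v$, then its step $t$ replaces the current state $w$ by $\delta_{j,v,t}(w,z_{\pi_{j,v}(t)})$. Each later pass begins in the state where the previous one ended. The output is a function of the final state. The program \emph{uses at most $d$ orders} if, on every input, at most $d$ different permutations occur.
\end{definition}

A randomized program is a distribution over such programs, independent of the input. Our bounds extend to it by averaging. This covers random reshuffling, even when the learner knows all the shuffles in advance.

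\begin{definition}[Tests]
A \emph{$(d,s)$-test} is a function $f\colon\F^{T\times n}\to\{0,1\}$ that is a product of $d$ Boolean functions, each computed by a one-pass program with $s$ bits over $\Sigma=\F^n$. The $d$ orders are arbitrary. The only $(0,s)$-test is the constant $1$.
\end{definition}

\begin{fact}\label{fact:tests}\leavevmode
\begin{enumerate}
\item[(a)] A Boolean function computed by a $q$-pass program with $S$ bits and at most $d$ orders is a sum of at most $2^{qS}$ functions that are $(d,qS)$-tests.
\item[(b)] If $f$ is a $(d,s)$-test and $z,z'\in\F^{t\times n}$, then $\zeta\mapsto f(z;\zeta)f(z';\zeta)$ is a $(d,2s)$-test on $T-t$ rows.
\item[(c)] Applying a fixed map $\F^{n'}\to\F^n$ to each row, possibly a different map for each, turns a $(d,s)$-test on $\F^{T\times n}$ into one on $\F^{T\times n'}$.
\end{enumerate}
\end{fact}

\begin{proof}
For (a), sum over the sequences of end-of-pass states that occur on accepted inputs. The indicator of a sequence is a product of $q$ one-pass functions. Run those that share an order in parallel, and pad with constant factors if necessary. For (b), absorb the fixed rows into the programs and run the two copies of each factor in parallel. For (c), absorb the maps into the transitions.
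\end{proof}

\subsection{Rank Components}

\begin{definition}
For $f\colon\F^{T\times n}\to\mathbb R$, $1\le r\le n$ and $B\in\F^{T\times r}$, let
\[
\Gamma_r(f,B)=\Ex_{X,Z}\Bigg[f(Z)\sum_{\substack{U\in\F^{T\times r}\\ \rank U=r}}(-1)^{\ip{U}{ZX+B}}\Bigg].
\]
Here $Z$ is uniform, and $X$ is an independent random injective $n\times r$ matrix.
\end{definition}

For $r=1$ and $B=0$, the inner sum is $2^T\ind[ZX=0]-1$. So $\Gamma_1(f,0)$ is the expectation of $f$ on rows drawn from a random hyperplane, minus its expectation on uniform rows. The next lemma treats several hidden vectors.

\begin{lemma}\label{lem:rank}
Let $Y$ be a random injective $n\times p$ matrix and let $B\in\F^{T\times p}$. For $U\in\F^{T\times p}$, put
\[
\gamma(U)=\Ex_{Y,Z}\big[f(Z)(-1)^{\ip{U}{ZY+B}}\big],
\]
where $Z$ is uniform. Let $L_1,\dots,L_T$ be subspaces of $\F^p$, and let $\cU$ be the set of matrices whose $t$-th row lies in $L_t$ for all $t$.
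\begin{enumerate}
\item[(a)] Given $Y$, draw the rows $z_t$ independently and uniformly subject to $\ip{z_t}{Yu}=\ip{b_t}{u}$ for all $u\in L_t$. The expectation of $f$ is then $\sum_{U\in\cU}\gamma(U)$.
\item[(b)] For $1\le e\le p$, we have $\big|\sum_{U\in\cU,\ \rank U=e}\gamma(U)\big|\le2^{pe}\max_{B'}|\Gamma_e(f,B')|$.
\item[(c)] If $B=0$, then $\sum_{\rank U=e}\gamma(U)=\binom pe_2\Gamma_e(f,0)$ for $1\le e\le p$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $Y$ is injective, the density of $z_t$ relative to the uniform distribution is $\sum_{u\in L_t}(-1)^{\ip{u}{z_tY+b_t}}$. Multiplying over $t$ gives (a).

Fix an $e$-dimensional subspace of $\F^p$, and let the rows of $Q$ be a basis of it. The matrices with this row space are exactly the matrices $U'Q$ with $U'\in\F^{T\times e}$ of rank $e$. We have
\[
\ip{U'Q}{ZY+B}=\ip{U'}{ZYQ^{\top}+BQ^{\top}},
\]
and $YQ^\top$ is a random injective $n\times e$ matrix. So the sum of $\gamma$ over these matrices is $\Gamma_e(f,BQ^\top)$. This proves (c), and it proves (b) when every $L_t$ is $\F^p$.

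In general, $\ind[U\in\cU]=\Ex(-1)^{\ip{U}{B''}}$, where the rows of $B''$ are independent and row $t$ is uniform in $L_t^\perp$. Apply the previous case to $B+B''$ and average.
\end{proof}

\section{Setup}\label{sec:setup}

\subsection{Main Results}

\begin{theorem}\label{thm:main}
Let $d,q\ge1$ and $k\ge64$ be integers, and suppose that
\[
n\ge65^dk,\qquad T<2^k,\qquad qS\le k^2/4.
\]
Let $x,a_1,\dots,a_T\in\F^n$ be independent and uniform. Every $q$-pass program with $S$ bits and at most $d$ orders satisfies the following.
\begin{enumerate}
\item[(a)] On the input $(a_t,\ip{a_t}{x})_{t\le T}$, it outputs $x$ with probability at most $2^{-k/4}$.
\item[(b)] If its output is a bit, then its acceptance probabilities on that input and on a uniform input differ by at most $2^{-k/4}$.
\end{enumerate}
\end{theorem}

We derive this from the following theorem.

\begin{theorem}[Rank decay]\label{thm:decay}
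Let $d\ge0$ and $k\ge1$ be integers, $n\ge65^dk$, and $T\le2^k$. For every $(d,s)$-test $f$ on $\F^{T\times n}$, every $1\le r\le k$, and every $B\in\F^{T\times r}$,
\[
|\Gamma_r(f,B)|\le2^{s-2kr}.
\]
\end{theorem}

The proof is by induction on $d$, for all values of the other parameters at once. If $d=0$, then $f=1$ and $\Gamma_r(f,B)=0$, because $ZX$ is uniform. If $T=0$, the sum defining $\Gamma_r$ is empty.

From here through Section~\ref{sec:decayproof}, we fix $d,T\ge1$ and $k,n,s,r,f,B$ as in Theorem~\ref{thm:decay}, and we assume the theorem for $d-1$. Write $f=f'g$, where $f'$ is a $(d-1,s)$-test and $g$ is computed by a one-pass program with $s$ bits. After permuting the rows of $Z$ and $B$, we may assume that this program reads $z_1,\dots,z_T$ in that order. Let $w_t$ be its state after $t$ steps.

\subsection{Keeping Track of Parameters}

\begin{center}
\begin{tabular}{c|l|c}
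Name & Role & Value\\ \hline
$\ell$ & largest number of kept rows & $\lfloor r/2\rfloor$\\
$\eta$ & probability threshold for keeping a row & $2^{26k-n}$\\
$m$ & dimension of the space containing the masks & $63k$
\end{tabular}
\end{center}

We often use $r/2<\ell+1\le r\le k$ and $r-\ell\ge r/2$. The induction hypothesis will be applied with $64k$ in place of $k$ and $2s$ in place of $s$.

\subsection{Modifying the Program}

\paragraph*{Lists.}
A \emph{list} is a matrix with rows in $\F^n\times\F^r$. Write $R\preceq H$ if $R=CH$ for a matrix $C$ with linearly independent rows. Equivalently, invertible row operations turn $H$ into $(R;E)$ for some list $E$. The empty list is below every list. The rows of a list may themselves be linearly dependent.

Fix an injective $n\times r$ matrix $X$. A row $(a,b)$ \emph{satisfies} a subspace $K\subseteq\F^r$ if $\ip{a}{Xu}=\ip{b}{u}$ for all $u\in K$. A list satisfies $K$ if all its rows do. Put $\bar z_t=(z_t,b_t)$. Let $\cD_t(K)$ be the uniform distribution on those $z_t$ for which $\bar z_t$ satisfies $K$. Its support has size $2^{n-\dim K}$.

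\paragraph*{Chains.}
A \emph{chain} is a sequence $\bK$ of subspaces $\{0\}=K_0\subseteq K_1\subseteq\dots\subseteq K_T\subseteq\F^r$. A chain can be described by $r$ vectors, possibly zero, and the step at which each is added. So the number of chains is at most
\begin{equation}\label{eq:chains}
(2^rT)^r\le2^{2kr}.
\end{equation}
In the \emph{experiment} for $(X,\bK)$, the rows $z_t\sim\cD_t(K_{t-1})$ are drawn independently. Probabilities in the rest of this section refer to this experiment.

\paragraph*{Refined states and the stopping rule.}
We define a refined state $\sigma_t$ for each step $t$, unless the experiment has stopped. It determines $w_t$ and a \emph{kept list} $R_t$ with at most $\ell$ rows. The state $\sigma_0$ is fixed, and $R_0$ is empty.

Suppose that the first $t-1$ steps have been defined. If the experiment has not stopped, put $H_t=(R_{t-1};\bar z_t)$. Thus $|H_t|\le\ell+1$. For each possible value of the pair $(w_t,|H_t|)$, let $\Omega$ be the event that the experiment has not stopped and this value occurs. Repeat the following while $\Pr[\Omega]>0$.
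\begin{enumerate}
\item Choose a longest list $R$ with $\Pr[R\preceq H_t\mid\Omega]\ge\eta^{|R|}$. The empty list always qualifies.
\item If $|R|=\ell+1$, then the experiment \emph{stops at step $t$} on all of $\Omega$, and the loop ends.
\item Otherwise, make the event $\Omega\cap\{R\preceq H_t\}$ a new value of $\sigma_t$, set $R_t=R$ on it, and remove it from $\Omega$.
\end{enumerate}
The probability space is finite and each round removes positive mass, so the loop ends. Whenever $\sigma_t$ is defined, choose a \emph{discarded list} $E_t$, as a function of $H_t$ and $R_t$, such that invertible row operations turn $H_t$ into $(R_t;E_t)$. Note that $\sigma_t$ determines $|E_t|$.

We break all ties lexicographically. The following is then immediate by induction on $t$.

\begin{fact}\label{fact:local}
The decision to stop at step $t$ and the values $\sigma_t,R_t,E_t$ are functions of $(\sigma_{t-1},z_t)$. These functions, and the distribution of $z_{\le t}$, depend on $(X,\bK)$ only through $K_0,\dots,K_{t-1}$ and the restriction of $X$ to $K_{t-1}$.
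\end{fact}

\begin{lemma}[Discarded rows are unpredictable]\label{lem:spread}
Let $\sigma$ be a value of $\sigma_t$. Let $C$ be a matrix with $i\ge1$ independent rows and $|E_t|$ columns, and let $G$ be a list with $i$ rows. Then $\Pr[CE_t=G\mid\sigma_t=\sigma]\le\eta^i$.
\end{lemma}

\begin{proof}
Consider $\Omega$ and $R$ in the round that created $\sigma$. We have $\Pr[\sigma_t=\sigma\mid\Omega]\ge\eta^{|R|}$. If $\sigma_t=\sigma$ and $CE_t=G$, then $(R;G)\preceq H_t$. Since $R$ was longest, this has probability less than $\eta^{|R|+i}$ given $\Omega$.
\end{proof}

\begin{lemma}[Stopping is rare]\label{lem:stop}
For each $t$, the experiment stops at step $t$ with probability at most $2^{s-11kr}$.
\end{lemma}

\begin{proof}
Fix a list $G$ with $\ell+1$ rows. For a list $H$, put
\[
\kappa(H)=\dim\{c\in\F^{|H|}:cH\in\row(G)\}.
\]
If $R=CH$ and $C$ has independent rows, then $c\mapsto cC$ is injective, so $\kappa(R)\le\kappa(H)$. In particular, $\kappa(R_\tau)\le\kappa(H_\tau)$ for every step $\tau$, and $G\preceq H_t$ implies $\kappa(H_t)\ge\kappa(G)=\ell+1$.

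Appending $\bar z_\tau$ to $R_{\tau-1}$ raises $\kappa$ by at most one. It does so only if $\bar z_\tau\in\row(G)+\row(R_{\tau-1})$, which is a set of size at most $2^{2r}$. Given the past, $z_\tau$ is uniform on at least $2^{n-r}$ values. So an increase has conditional probability at most $2^{3r-n}$. A union bound over the steps of $\ell+1$ increases gives
\[
\Pr[\text{no stop before step $t$, and }G\preceq H_t]\le(T2^{3r-n})^{\ell+1}\le2^{(4k-n)(\ell+1)}.
\]

Suppose that the loop stops the experiment on an event $\Omega$. Take $G$ to be the list chosen in that round. Then $\eta^{\ell+1}\Pr[\Omega]\le2^{(4k-n)(\ell+1)}$, so $\Pr[\Omega]\le2^{-22k(\ell+1)}\le2^{-11kr}$. Stopping requires $|H_t|=\ell+1$, so there is at most one such event for each of the $2^s$ values of $w_t$.
\end{proof}

\paragraph*{Comparison with \cite{Raz16}.}
The partition and the dimension argument above follow Raz's proof. There, passing to the simulated program costs an error of $2^{-\Omega(n)}$, which is too large for us. The next section keeps the effect of every discarded row as an exact weight, so that the only error comes from stopping.

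\section{Expansion Along One Order}\label{sec:expand}

The injective matrix $X$ remains fixed in this section.

\subsection{Character Sums of Lists}

For a list $G$, let $\rho(G)\in\F^{|G|\times r}$ be obtained by replacing each row $(a,b)$ by $aX+b$. For subspaces $K\subseteq K'\subseteq\F^r$, define
\[
\beta_{K,K'}(G)=2^{-|G|\dim K}\sum_{\substack{U\in\F^{|G|\times r}\\ K+\row(U)=K'}}(-1)^{\ip{U}{\rho(G)}},
\qquad \nu_K(G)=\beta_{K,\F^r}(G).
\]
On the empty list, $\beta_{K,K'}$ equals $\ind[K=K']$. The value $\beta_{K,K'}(G)$ depends on $X$ only through its restriction to $K'$.

\begin{lemma}\label{lem:beta}\leavevmode
\begin{enumerate}
\item[(a)] $\beta_{K,K'}(G)$ is unchanged by invertible row operations on $G$.
\item[(b)] $|\beta_{K,K'}(G)|\le[K':K]^{|G|}$. It is zero unless $G$ satisfies $K$ and $|G|\ge\dim K'-\dim K$.
\item[(c)] $\nu_K(E;G)=\sum_{K'\supseteq K}[K':K]^{|G|}\,\beta_{K,K'}(E)\,\nu_{K'}(G)$.
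\item[(d)] Let $H$ be a fixed list with $|H|\le r$, and draw $z_\tau\sim\cD_\tau(K)$ independently for $\tau>t$. Then $\Ex|\nu_K(H;\bar z_{>t})|\le2^{3r^2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $C$ is invertible, then $\ip{U}{\rho(CG)}=\ip{C^\top U}{\rho(G)}$ and $\row(C^\top U)=\row(U)$.

(b) Every row of $U$ lies in $K'$, which gives the bound. Adding a fixed $u\in K$ to one row of $U$ permutes the terms. If the corresponding row of $G$ violates $K$, some choice of $u$ also flips every sign, so the sum is zero. If $|G|<\dim K'-\dim K$, there are no terms.

(c) Split $U$ into $(U_E;U_G)$ and group the terms by $K'=K+\row(U_E)$.

(d) Summing over all $U$ with rows in $K'$ gives
\[
\sum_{K\subseteq K''\subseteq K'}\beta_{K,K''}(G)=[K':K]^{|G|}\,\ind[G\text{ satisfies }K'].
\]
By M\"obius inversion on the lattice of subspaces \cite[Section~3.10]{Sta12}, $\nu_K(G)$ is a linear combination of these right-hand sides, in which a subspace $K'$ of codimension $j$ has coefficient $(-1)^j2^{j(j-1)/2}$. Take $G=(H;\bar z_{>t})$. Each random row satisfies $K'$ with probability $1/[K':K]$. So each right-hand side has expectation at most $[K':K]^{|H|}\le2^{r^2}$. There are at most $2^{r^2}$ subspaces, and each coefficient is at most $2^{r^2}$ in absolute value.
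\end{proof}

\subsection{The Expansion}

In the experiment for $(X,\bK)$, define the \emph{weight} of step $t$ by
\[
\lambda_t=[K_t:K_{t-1}]^{|R_t|}\,\beta_{K_{t-1},K_t}(E_t).
\]
If the experiment has stopped at or before step $t$, set $\lambda_t=0$, and read any product containing $\lambda_t$ as zero. Since $|R_t|+|E_t|\le r$, Lemma~\ref{lem:beta}(b) gives
\begin{equation}\label{eq:weights}
|\lambda_t|\le[K_t:K_{t-1}]^r,\qquad|\lambda_1\cdots\lambda_t|\le2^{r^2}.
\end{equation}
The \emph{value} of the chain is
\[
\Phi^X(\bK)=\Ex\big[f(Z)\,\lambda_1\cdots\lambda_T\,\nu_{K_T}(R_T)\big].
\]

\begin{lemma}\label{lem:expand}
For random injective $X$,
\[
\Big|\Gamma_r(f,B)-\sum_{\bK:\ \dim K_T\ge r/2}\Ex_X\Phi^X(\bK)\Big|\le2^{s-4kr}.
\]
\end{lemma}

\begin{proof}
Fix $X$. For an initial segment $K_0,\dots,K_t$ of a chain, put
\[
\Phi(K_0,\dots,K_t)=\Ex\big[f(Z)\,\lambda_1\cdots\lambda_t\,\nu_{K_t}(R_t;\bar z_{>t})\big].
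\]
Here the rows are independent, with $z_\tau\sim\cD_\tau(K_{\tau-1})$ for $\tau\le t$ and $z_\tau\sim\cD_\tau(K_t)$ for $\tau>t$. For $t=T$, this is $\Phi^X(\bK)$. For $t=0$, its average over $X$ is $\Gamma_r(f,B)$.

The last factor in $\Phi(K_0,\dots,K_{t-1})$ is $\nu_{K_{t-1}}(H_t;\bar z_{>t})$. Consider first the event of stopping at step $t$, which depends only on $z_{\le t}$. By \eqref{eq:weights}, Lemma~\ref{lem:beta}(d) and Lemma~\ref{lem:stop}, its contribution has absolute value at most $2^{4r^2}2^{s-11kr}$.

If the experiment has not stopped by step $t$, parts (a) and (c) of Lemma~\ref{lem:beta} give
\[
\nu_{K_{t-1}}(H_t;\bar z_{>t})=\sum_{K_t\supseteq K_{t-1}}\lambda_t\,[K_t:K_{t-1}]^{T-t}\,\nu_{K_t}(R_t;\bar z_{>t}).
\]
Here we used that $R_t$ and $E_t$ do not depend on $K_t$. By Lemma~\ref{lem:beta}(b), a summand vanishes unless $\bar z_{>t}$ satisfies $K_t$. So the factor $[K_t:K_{t-1}]^{T-t}$ is exactly the density that changes the distribution of each later row from $\cD_\tau(K_{t-1})$ to $\cD_\tau(K_t)$. Therefore
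\[
\Big|\Phi(K_0,\dots,K_{t-1})-\sum_{K_t\supseteq K_{t-1}}\Phi(K_0,\dots,K_t)\Big|\le2^{s-7kr}.
\]

Sum this over $t$ and over initial segments. By \eqref{eq:chains}, the total error is at most $T2^{2kr}2^{s-7kr}\le2^{s-4kr}$. Finally, $|R_T|\le\ell$, so $\nu_{K_T}(R_T)=0$ unless $\dim K_T\ge r-\ell\ge r/2$. Average over $X$.
\end{proof}

\section{Potential Analysis}\label{sec:potential}

Fix a chain $\bK$. For a value $\sigma$ of $\sigma_t$ and any $\zeta\in\F^{(T-t)\times n}$, define
\begin{align*}
\Delta_t^X(\sigma,\zeta)&=\Ex\big[\lambda_1\cdots\lambda_t\,f'(z_{\le t};\zeta)\ \big|\ \sigma_t=\sigma\big],\\
N_t^X(\zeta)&=\sum_\sigma\Pr[\sigma_t=\sigma]\,\Delta_t^X(\sigma,\zeta)^2.
\end{align*}
The argument $\zeta$ is a free variable that stands for the later rows. We call $N_t^X$ the \emph{potential}. It is nonnegative, $N_0^X=(f')^2\le1$, and $N_T^X$ is a number.

The row $z_t$ is independent of $z_{<t}$, and both $\sigma_t$ and $\lambda_t$ are functions of $(\sigma_{t-1},z_t)$. Hence
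\begin{equation}\label{eq:rec}
\Delta_t^X(\sigma,\zeta)=\Ex\big[\lambda_t\,\Delta_{t-1}^X(\sigma_{t-1},(z_t;\zeta))\ \big|\ \sigma_t=\sigma\big].
\end{equation}

\subsection{Basic Properties}

\begin{lemma}\label{lem:basic}\leavevmode
\begin{enumerate}
\item[(a)] $|\Phi^X(\bK)|\le2^{r^2}\sqrt{N_T^X}$.
\item[(b)] If $K_t=K_{t-1}$, then $N_t^X(\zeta)\le\Ex_{z_t\sim\cD_t(K_{t-1})}N_{t-1}^X(z_t;\zeta)$ for every $\zeta$.
\item[(c)] The function $N_t^X$ depends on $X$ only through its restriction to $K_t$. It is a linear combination of $(d-1,2s)$-tests, with coefficients of total absolute value at most $2^{2r^2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The state $\sigma_T$ determines $g(Z)\nu_{K_T}(R_T)$, which has absolute value at most $2^{r^2}$. So
\[
|\Phi^X(\bK)|\le2^{r^2}\sum_\sigma\Pr[\sigma_T=\sigma]\,|\Delta_T^X(\sigma)|.
\]
Apply Cauchy--Schwarz.

(b) Here $|\lambda_t|\le1$. Apply Jensen's inequality to \eqref{eq:rec} and sum over $\sigma$.

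(c) The first statement follows from Fact~\ref{fact:local} and the definition of the weights. For the second, let $z$ and $z'$ be independent copies of $z_{\le t}$ conditioned on $\sigma_t=\sigma$, with weights $\lambda_\tau$ and $\lambda'_\tau$. Then
\[
\Delta_t^X(\sigma,\zeta)^2=\Ex\big[\lambda_1\cdots\lambda_t\,\lambda'_1\cdots\lambda'_t\ f'(z;\zeta)f'(z';\zeta)\big].
\]
Neither the weights nor the distribution of $(z,z')$ depends on $\zeta$. Apply Fact~\ref{fact:tests}(b) and \eqref{eq:weights}.
\end{proof}

\subsection{The Potential Drops at a Jump}

Call $t$ a \emph{jump} of size $i$ if $\dim K_t-\dim K_{t-1}=i\ge1$. For each jump, fix a basis of $K_{t-1}$, extend it by $u_1,\dots,u_i$ to a basis of $K_t$, and extend that to a basis of $\F^r$. For $y=(y_1,\dots,y_i)\in(\F^n)^i$, let $X^y$ be the linear map that sends $u_h$ to $Xu_h+y_h$ and agrees with $X$ on the other basis vectors.

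\begin{lemma}\label{lem:jump}
Let $t$ be a jump of size $i$. Let $V\subseteq\F^n$ be a subspace of dimension at least $62k$ that meets the image of $X$ only in $0$. Then for every $\zeta$,
\[
\Ex_{y\in V^i}N_t^{X^y}(\zeta)\le2^{-33ki}\Ex_{z_t\sim\cD_t(K_{t-1})}N_{t-1}^X(z_t;\zeta).
\]
\end{lemma}

\begin{proof}
Each $X^y$ is injective and agrees with $X$ on $K_{t-1}$. So when $X$ is replaced by $X^y$ in the right-hand side of \eqref{eq:rec}, only $\lambda_t$ changes. Fix a value $\sigma$ of $\sigma_t$. This fixes $|R_t|$ and $|E_t|$.

Let $Q$ have rows $u_1,\dots,u_i$. The matrices $U$ with $K_{t-1}+\row(U)=K_t$ are exactly the sums $U_0+C^\top Q$, where the rows of $U_0$ lie in $K_{t-1}$ and $C\in\F^{i\times|E_t|}$ has rank $i$. This representation is unique. Summing over $U_0$ gives
\[
\lambda_t=2^{i|R_t|}\,\ind[E_t\text{ satisfies }K_{t-1}]\sum_C(-1)^{\ip{Q}{\rho(CE_t)}}.
\]
Let $a_{C,h}\in\F^n$ be the first component of row $h$ of $CE_t$. Replacing $X$ by $X^y$ multiplies the term for $C$ by $(-1)^{\sum_h\ip{a_{C,h}}{y_h}}$. Therefore
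\[
\Delta_t^{X^y}(\sigma,\zeta)=2^{i|R_t|}\sum_C\Psi_C(y),\qquad
\Psi_C(y)=\Ex\Big[\phi_C\,(-1)^{\sum_h\ip{a_{C,h}}{y_h}}\ \Big|\ \sigma\Big].
\]
Here the random variable $\phi_C$ does not depend on $y$, and $|\phi_C|\le|\Delta_{t-1}^X(\sigma_{t-1},(z_t;\zeta))|$.

Let $\omega_C$ be the tuple of linear functionals that $a_{C,1},\dots,a_{C,i}$ induce on $V$. Each value of $\omega_C$ corresponds to $2^{(n+r-\dim V)i}$ possible lists $CE_t$. By Lemma~\ref{lem:spread}, each value has probability at most
\[
(2^{n+r-\dim V}\eta)^i\le2^{-35ki}
\]
given $\sigma$. Parseval's identity on $V^i$, followed by Cauchy--Schwarz, gives
\begin{align*}
\Ex_y\Psi_C(y)^2&=\sum_\omega\Ex\big[\phi_C\ind[\omega_C=\omega]\mid\sigma\big]^2\\
&\le\sum_\omega\Pr[\omega_C=\omega\mid\sigma]\,\Ex\big[\phi_C^2\ind[\omega_C=\omega]\mid\sigma\big]
\le2^{-35ki}\Ex[\phi_C^2\mid\sigma].
\end{align*}
There are at most $2^{i|E_t|}$ matrices $C$, and $|R_t|+|E_t|\le k$. By the triangle inequality in $L_2(V^i)$,
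\[
\Ex_y\Delta_t^{X^y}(\sigma,\zeta)^2\le2^{2ki}\,2^{-35ki}\,\Ex\big[\Delta_{t-1}^X(\sigma_{t-1},(z_t;\zeta))^2\mid\sigma\big].
\]
Multiply by $\Pr[\sigma_t=\sigma]$ and sum over $\sigma$.
\end{proof}

\section{Mask Lemma}\label{sec:mask}

This section combines the drops at all the jumps. It is the only place where the induction hypothesis is used.

\begin{lemma}[Mask Lemma]\label{lem:mask}
If $\dim K_T\ge r/2$, then $\Ex_XN_T^X\le2^{2s-12kr}$ for random injective $X$.
\end{lemma}

\subsection{Interpolation with Ordered Exponents}

Let $\cP(J,D)$ be the real span of the functions on $\mathbb N^J$ of the form
\[
c\mapsto2^{-(c_1e_1+\dots+c_Je_J)},\qquad\text{where }0\le e_1\le\dots\le e_J\le D\text{ are integers}.
\]
Write $\|c\|=c_1+\dots+c_J$.

\begin{lemma}\label{lem:interp}
For every $P\in\cP(J,D)$ and every $c\in\mathbb N^J$,
\[
|P(c)|\le20^J\binom{D+J}{J}\max_{\|c'\|\le D}|P(c')|.
\]
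\end{lemma}

\begin{proof}
Put $\xi_e=2^{-e}$. For $0\le a\le b\le D$, let $p_{a,b}(\xi)=\prod_{h=a}^{b-1}(\xi-\xi_h)$. This polynomial has degree $b-a$. The absolute values of its coefficients sum to at most $\prod_{h\ge0}(1+2^{-h})<5$.

Let $z\in\mathbb N$. Newton interpolation of $\xi\mapsto\xi^z$ at the nodes $\xi_a,\dots,\xi_D$ gives
\begin{equation}\label{eq:newton}
\xi_e^z=\sum_{b=a}^DW_z(a,b)\,p_{a,b}(\xi_e)\qquad\text{for }a\le e\le D.
\end{equation}
The divided difference $W_z(a,b)$ is the sum of all monomials of degree $z-(b-a)$ in $\xi_a,\dots,\xi_b$. It is zero if that degree is negative. Since $\xi_{a+h}\le2^{-h}$, we have
\[
0\le W_z(a,b)\le\prod_{h\ge1}(1-2^{-h})^{-1}<4.
\]

We claim that whenever $0\le e_1\le\dots\le e_J\le D$,
\begin{equation}\label{eq:multi}
\prod_{j=1}^J\xi_{e_j}^{c_j}=\sum_{0=a_0\le a_1\le\dots\le a_J\le D}\ \prod_{j=1}^JW_{c_j}(a_{j-1},a_j)\,p_{a_{j-1},a_j}(\xi_{e_j}).
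\end{equation}
To see this, expand the factors from left to right. The terms of \eqref{eq:newton} with $b>e$ vanish. So once the first $j-1$ factors have been expanded, every nonzero term has $a_{j-1}\le e_{j-1}\le e_j$. We may therefore expand factor $j$ by \eqref{eq:newton} with $a=a_{j-1}$.

Now write each $p_{a_{j-1},a_j}$ in monomials. The right side of \eqref{eq:multi} becomes a linear combination of products $\prod_j\xi_{e_j}^{c'_j}$ with $\|c'\|\le a_J\le D$. Its coefficients do not depend on $e_1,\dots,e_J$, and their absolute values sum to at most $20^J\binom{D+J}{J}$. By linearity, the same coefficients express $P(c)$ in terms of the values $P(c')$.
\end{proof}

\subsection{Masked Experiments}

Let $t_1<\dots<t_J$ be the jumps of $\bK$, with sizes $i_1,\dots,i_J$. Thus $1\le J\le r$ and $\sum_ji_j=\dim K_T$. Put $t_0=0$ and $t_{J+1}=T$, and let $I_j=\{t:t_j<t\le t_{j+1}\}$.

For $0\le j\le J$ and $c=(c_j,\dots,c_J)\in\mathbb N^{J-j+1}$, consider the following experiment.
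\begin{enumerate}
\item Draw a random injective $n\times(r+m)$ matrix $Y$. Let $X$ consist of its first $r$ columns and $X'$ of its last $m$ columns. This is possible because $r+m\le64k\le n$.
\item For each $h=j,\dots,J$, independently draw $c_h$ uniform linear functionals on $\F^m$, said to be of \emph{level} $h$. Let $M_h$ be the common kernel of all functionals of levels $h,\dots,J$. Then $M_j\subseteq\dots\subseteq M_J$ and $\dim M_j\ge m-\|c\|$.
\item For each $h\ge j$ and $t\in I_h$, independently draw $z_t$ uniformly subject to two conditions: $\bar z_t$ satisfies $K_{t-1}$, and $z_t$ is orthogonal to $X'M_h$.
\end{enumerate}
Define
\[
\cN_j(c)=\Ex N^X_{t_j}(z_{>t_j}),\qquad A_j=\sup_c\cN_j(c).
\]
All these numbers are nonnegative, and $A_0\le1$.

As $c_j\to\infty$, the probability that $M_j=\{0\}$ tends to one. So $A_j$ also bounds the expectation in the variant where the rows of $I_j$ are \emph{unmasked}, meaning that they are drawn from $\cD_t(K_{t-1})$. There is no jump after $t_J$, so Lemma~\ref{lem:basic}(b) gives
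\begin{equation}\label{eq:top}
\Ex_XN_T^X\le A_J.
\end{equation}

\begin{claim}[Large masks give a drop]\label{cl:drop}
If $j\ge1$ and $\|c\|\le r$, then $\cN_j(c)\le2^{-33ki_j}A_{j-1}$.
\end{claim}

\begin{proof}
Condition on $M_j,\dots,M_J$, and put $V=X'M_j$. Then $\dim V\ge m-r\ge62k$, and $V$ meets the image of $X$ only in $0$.

Fix $\mu_1,\dots,\mu_{i_j}\in M_j$, let $y=(X'\mu_1,\dots,X'\mu_{i_j})$, and form $X^y$ using the basis chosen for the jump $t_j$. The matrix with column blocks $X^y$ and $X'$ is $Y$ times a fixed invertible matrix. So it has the same distribution as $Y$. Moreover, replacing $X$ by $X^y$ does not change the conditional distribution of $z_{>t_j}$. Indeed, these rows are all required to be orthogonal to $V$, and the image of $X^y-X$ lies in $V$.

Averaging over $\mu_1,\dots,\mu_{i_j}$, we obtain
\[
\cN_j(c)=\Ex\Big[\Ex_{y\in V^{i_j}}N_{t_j}^{X^y}(z_{>t_j})\Big].
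\]
Apply Lemma~\ref{lem:jump} at step $t_j$, and then Lemma~\ref{lem:basic}(b) at steps $t_j-1,\dots,t_{j-1}+1$. This gives
\[
\cN_j(c)\le2^{-33ki_j}\Ex N_{t_{j-1}}^X(z_{>t_{j-1}}),
\]
where the rows of $I_{j-1}$ are unmasked and the later rows are drawn as before. The last expectation is at most $A_{j-1}$.
\end{proof}

\begin{claim}[Low degree in the masks]\label{cl:poly}
For each $j\ge1$ there is $P\in\cP(J-j+1,r)$ such that $|\cN_j(c)-P(c)|\le2^{2s-62kr}$ for all $c$.
\end{claim}

\begin{proof}
Let $K=K_{t_j}$ and $\kappa=\dim K$. Condition on the restriction of $X$ to $K$. By Lemma~\ref{lem:basic}(c), this fixes $N_{t_j}^X$ as a combination of $(d-1,2s)$-tests. We treat one such test $\varphi$ at a time.

\emph{Removing the fixed vectors.} Choose a basis of $\F^r$ that begins with a basis of $K$, and a basis of $\F^n$ that begins with its image under $X$. Write $b_t$ and $z_t$ in the dual bases, and pad $b_t$ with $m$ zeros. In these coordinates,
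\[
Y=\begin{pmatrix}\mathrm{Id}_\kappa&Y_1\\0&Y_2\end{pmatrix}.
\]
Here $Y_1$ is uniform, and $Y_2$ is an independent random injective $(n-\kappa)\times p$ matrix with $p=r-\kappa+m\le64k$. Condition also on $Y_1$.

Split $z_t=(z'_t,z''_t)$ and $b_t=(b'_t,b''_t)$ after the first $\kappa$ coordinates. For $t>t_j$ we have $K\subseteq K_{t-1}$, so $K_{t-1}=\F^\kappa\times\widetilde K_t$ for a subspace $\widetilde K_t\subseteq\F^{r-\kappa}$. For $t\in I_h$, the conditions on $z_t$ now read
\[
z'_t=b'_t,\qquad\ip{z''_t}{Y_2u}=\ip{b''_t+b'_tY_1}{u}\quad\text{for all }u\in L_t:=\widetilde K_t\times M_h.
\]
By Fact~\ref{fact:tests}(c), $\varphi$ is a $(d-1,2s)$-test in the rows $z''_t$. For fixed masks, Lemma~\ref{lem:rank}(a) expresses its expectation as $\sum_{U\in\cU}\gamma(U)$. The set $\cU$ depends on the masks, but the numbers $\gamma(U)$ do not.

\emph{Ranks above $r$.} We have $n-\kappa\ge65^dk-k\ge65^{d-1}\cdot64k$. So Theorem~\ref{thm:decay} for $d-1$ applies with parameter $64k$, to all ranks up to $p$. By Lemma~\ref{lem:rank}(b), for any masks the terms of rank greater than $r$ sum in absolute value to at most
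\[
\sum_{e=r+1}^p2^{64ke}\,2^{2s-128ke}\le2^{2s-64kr}.
\]

\emph{Ranks at most $r$.} Fix $U$ of rank at most $r$, and split each row into its first $r-\kappa$ and last $m$ coordinates. If the first part of some row $t$ is outside $\widetilde K_t$, then $U$ never belongs to $\cU$. Otherwise, let $e_h$ be the dimension of the span of the last parts of the rows in $I_j\cup\dots\cup I_h$. Then $U\in\cU$ exactly when, for each $h$, every functional of level $h$ vanishes on that span. Hence
\[
\Pr[U\in\cU]=2^{-(c_je_j+\dots+c_Je_J)},\qquad0\le e_j\le\dots\le e_J\le r.
\]
After averaging over the masks, the terms of rank at most $r$ therefore form a member of $\cP(J-j+1,r)$.

Finally, sum over the tests $\varphi$ with their coefficients, and average over everything we conditioned on. The distribution of the conditioned variables does not depend on $c$. The total error is at most $2^{2r^2}2^{2s-64kr}\le2^{2s-62kr}$.
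\end{proof}

\subsection{Proof of the Mask Lemma}

\begin{proof}[Proof of Lemma~\ref{lem:mask}]
Let $\varepsilon=2^{2s-62kr}$, fix $j\ge1$, and take $P$ from Claim~\ref{cl:poly}. Since $\cN_j\ge0$, Claim~\ref{cl:drop} gives
\[
|P(c')|\le2^{-33ki_j}A_{j-1}+\varepsilon\qquad\text{whenever }\|c'\|\le r.
\]
The function $P$ has at most $r$ variables, so the factor in Lemma~\ref{lem:interp} is at most $80^r\le2^{7r}-1$. It follows that
\[
A_j\le80^r\big(2^{-33ki_j}A_{j-1}+\varepsilon\big)+\varepsilon\le2^{-26ki_j}A_{j-1}+2^{2s-55kr}.
\]
Iterating from $A_0\le1$ gives
\[
A_J\le2^{-26k\dim K_T}+r\,2^{2s-55kr}\le2^{-13kr}+2^{2s-54kr}\le2^{2s-12kr}.
\]
Now apply \eqref{eq:top}.
\end{proof}

\section{Proof of the Main Result}\label{sec:final}

\subsection{Completing the Induction}\label{sec:decayproof}

\begin{proof}[Proof of Theorem~\ref{thm:decay}]
Consider a chain with $\dim K_T\ge r/2$. By Lemma~\ref{lem:basic}(a), Jensen's inequality and Lemma~\ref{lem:mask},
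\[
\big|\Ex_X\Phi^X(\bK)\big|\le2^{r^2}\,2^{s-6kr}\le2^{s-5kr}.
\]
By Lemma~\ref{lem:expand} and \eqref{eq:chains},
\[
|\Gamma_r(f,B)|\le2^{2kr}\,2^{s-5kr}+2^{s-4kr}\le2^{s-2kr}.\qedhere
\]
\end{proof}

\subsection{From High Rank to Rank One}

\begin{lemma}\label{lem:hyper}
Let $k\ge64$, $n\ge65^dk$, $T\le2^k$ and $qS\le k^2/4$. Suppose that $f\colon\F^{T\times n}\to\{0,1\}$ is computed by a $q$-pass program with $S$ bits and at most $d$ orders. Then $|\Gamma_1(f,0)|\le2^{-k/4}/16$.
\end{lemma}

\begin{proof}
By Fact~\ref{fact:tests}(a) and Theorem~\ref{thm:decay}, we have $|\Gamma_e(f,0)|\le2^{2qS-2ke}$ for $1\le e\le k$.

Draw a random injective $n\times k$ matrix $Y$. Let $M$ be the common kernel of $c$ independent uniform functionals on $\F^k$. Let $F(c)$ be the expectation of $f$ on independent uniform rows orthogonal to $YM$. A fixed matrix of rank $e$ has all its rows in $M$ with probability $2^{-ce}$. So parts (a) and (c) of Lemma~\ref{lem:rank} give
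\[
F(c)=\Ex_Zf(Z)+\sum_{e=1}^k\theta_e2^{-ce},\qquad\theta_e=\binom ke_2\Gamma_e(f,0).
\]

Put $D=\lceil k/2\rceil$, so that $2qS\le kD$. Then
\[
\sum_{e>D}|\theta_e|\le2^{kD}\sum_{e>D}2^{-ke}\le1.
\]
Both $F(c)$ and $\Ex f$ lie in $[0,1]$. Hence the function
\[
P(c)=\sum_{e=1}^D\theta_e2^{-c(e-1)}\in\cP(1,D-1)
\]
satisfies $|P(c)|\le2^{c+1}$ for every $c$. Lemma~\ref{lem:interp} now gives $|P(c)|\le20D\,2^D$ for every $c$. Letting $c\to\infty$ gives the same bound on $|\theta_1|$. Since $\theta_1=(2^k-1)\Gamma_1(f,0)$ and $k\ge64$,
\[
|\Gamma_1(f,0)|\le\frac{20D\,2^D}{2^k-1}\le30(k+1)2^{-k/2}\le\frac{2^{-k/4}}{16}.\qedhere
\]
\end{proof}

\subsection{Concluding the Proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\delta=2^{-k/4}/16$. We first prove (b), with the stronger bound $3\delta$ and allowing $T\le2^k$. Consider the acceptance probability on three kinds of input.
\begin{itemize}
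\item Let $p_{\rm unif}$ be the probability on uniform samples in $\F^{n+1}$.
\item Let $p_{\rm par}$ be the probability on samples labeled by a random parity.
\item Let $p_{\rm hyp}$ be the probability when the vectors $a_t$ are uniform in a random hyperplane of $\F^n$ and the labels are independent uniform bits.
\end{itemize}
Fixing the labels and applying Lemma~\ref{lem:hyper} in dimension $n$ gives $|p_{\rm hyp}-p_{\rm unif}|\le\delta$.

A uniform nonzero vector in $\F^{n+1}$ has last coordinate $1$ with probability $\alpha>1/2$. In that case it is $(x,1)$ with $x$ uniform, and uniform rows orthogonal to it are parity samples. Otherwise, such rows have the distribution that defines $p_{\rm hyp}$. So Lemma~\ref{lem:hyper} in dimension $n+1$ gives
\[
\big|\alpha(p_{\rm par}-p_{\rm unif})+(1-\alpha)(p_{\rm hyp}-p_{\rm unif})\big|\le\delta.
\]
It follows that $|p_{\rm par}-p_{\rm unif}|\le3\delta$.

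For (a), suppose that a learner with $T<2^k$ samples outputs $x$ with probability $\epsilon$. Add one more sample $(a,b)$, and place it last in every order. This does not change the number of orders. The new sample is ignored until the final step of the final pass. At that step, the state determines the learner's guess $\tilde x$, and we accept if $\ip{a}{\tilde x}=b$. The resulting program has $p_{\rm unif}=1/2$ and $p_{\rm par}=(1+\epsilon)/2$. Therefore $\epsilon\le6\delta\le2^{-k/4}$.
\end{proof}

\end{document}
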